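\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\rh}{f^\star}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}

\begin{document}
\title{A Short Proof of the $1-e^{-1}$ Guarantee for Budgeted Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a budgeted Bayesian bandit problem, a fixed number of exploratory plays
is followed by the choice of one arm. For bounded exchangeable
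observations, Guha recently obtained an approximation factor that tends to
$1-e^{-1}$ against the standard linear programming relaxation. We give a
shorter proof, with the same hypotheses and planning depth and with better
constants. One exponential moment of the posterior mean bounds the cost of
shortening the single-arm policies, and one variance computation bounds the
cost of running them greedily. The argument needs neither tail bounds nor
random thinning. A small variation shows that the factor tends to
$1-e^{-1}$ whenever the budget times the relaxation value grows, however
many arms there are.
\end{abstract}

\section{Introduction}

An experimenter who must commit to one of many alternatives can usually
afford only a limited number of trials beforehand. In the Bayesian version
of this problem there are $n$ independent arms, with unknown means
$\theta_i$ and known priors. A policy makes at most $T$ adaptive plays and
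then selects an arm $J$. Its value is $\E\theta_J$, and $\OPT$ denotes the
best value of any policy. Dynamic programming over all arms at once takes
exponential time, so algorithms are compared with a linear programming
bound $\LP\ge\OPT$.

The problem goes back to \citet{madani2004}. Constant factors were first
obtained by \citet{GM07,GM08}; later guarantees are $1/3$ \citep{GM13} and,
in a broader Markov model, $4/27$ \citep{Ma18}. \citet{G26} (G26 below)
achieves $0.43$ on all instances, and his main theorem approaches
$\rh=1-e^{-1}$ for exchangeable observations in $[0,1]$. To state it, let
$\LP>0$ and $0<\epsilon<1/4$, and put
\begin{equation}\label{eq:parameters}
 k=\left\lceil\frac{6\log(4n/(\epsilon\LP))}{\epsilon^2\LP}\right\rceil,
 \qquad \delta=\epsilon\rh,\qquad
 \gamma=\frac{k+\sqrt{2kT\log(1/\delta)}+(2k/3)\log(1/\delta)}{T}.
\end{equation}
Theorem~4.4 of G26 says that if $\gamma<1$, then solving the relaxation
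with at most $k$ plays per arm and executing its solution gives a feasible
policy of value
\begin{equation}\label{eq:target}
 \ALG\ge\rh(1-5\epsilon-\gamma)\LP.
\end{equation}
His Corollary~4.5 deduces the factor $\rh-O(u^{1/4}\log(1/u))$ as
$u=\log(n/\LP)/(T\cdot\LP)\to0$, and shows that the limit is best possible
against $\LP$.

We prove \eqref{eq:target} with $4/3$ in place of $5$
(Theorem~\ref{thm:main}), and the corollary without the factor $\log(1/u)$
(Corollary~\ref{cor:rate}). We keep Guha's plan, which is to truncate the
single-arm policies and then schedule them, and we keep his truncation
rule. Both estimates become simpler.

For truncation, G26 applies Bernstein's inequality to the empirical mean,
separately for latent means above and below a threshold. It then compares
the old and new policies with the empirical mean on the concentration
event, pays for the exceptional event, and tunes the threshold. We replace
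these steps by one inequality for the posterior mean $\mu_k$ after $k$
observations,
\[
 \E\exp\Bigl(\frac{\epsilon k}2\bigl[(1-\epsilon)\theta-\mu_k\bigr]\Bigr)\le1 .
\]
It holds for every prior, involves no policy, and follows from convexity
(Lemma~\ref{lem:moment}).

For scheduling, G26 sorts the policies by reward per selection, discards a
random $\gamma$ fraction, and uses Bernstein's inequality a second time to
show that the rest fit with probability $1-\delta$. We sort by reward per
play and run until the budget is spent. The policies most likely to be cut
off are then the least productive, so the expected overflow bounds the
loss (Lemma~\ref{lem:greedy}). Neither $\gamma$ nor $\delta$ enters this
algorithm; they serve only to put its guarantee in the form
\eqref{eq:target}.

Sections~\ref{sec:short} and~\ref{sec:truncation} contain the whole proof.
Section~\ref{sec:complements} adds two complements. It recovers
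\eqref{eq:target} for Guha's own execution, and it weakens the condition
$u\to0$ to $T\cdot\LP\to\infty$. No result of G26 is assumed, and we do not
treat its other theorems.

\subsection{Related work}

\paragraph{Stochastic packing.}
Sorting by value per expected size is the greedy rule for stochastic
knapsack \citep{dean2008,balseiro2019}. \citet{GM07,GM08} treated
single-arm policies as knapsack items, and \citet{farias2011} used the
reward-per-play order for cumulative rewards. For that objective,
\citet{G26b} obtains relative loss $O(\sqrt{k/T})$ when each arm is capped
at $k$ plays; Lemma~\ref{lem:greedy} has a loss of the same order for a
terminal choice. Lemma~\ref{lem:max} is the standard correlation-gap bound
\citep[see][]{yan2011} followed by a union bound. G26 uses this step, with
selection deferred to the end, in its extensions to parallel plays and
setup costs (Propositions~3.4 and~5.2), which still rely on thinning and
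Bernstein's inequality.

\paragraph{Posterior concentration and selection bias.}
That a posterior inherits the concentration of a frequentist estimator is
known; see the Bayesian Chernoff bounds of \citet{sellke2023price} and
\citet[Lemma~2.1]{sellke2023}. Lemma~\ref{lem:moment} is a one-sided
multiplicative form of this principle. Passing from an exponential moment
to a $\log n$ bound for an adaptively selected index is also standard
\citep[see][]{russo2015}.

\section{Local policies and the relaxation}
\label{sec:model}

We use the Bayesian model of G26. Independently for each arm, a
distribution $D$ on $[0,1]$ is drawn from that arm's prior. Given $D$, the
arm's observations $X_1,\ldots,X_T$ are iid with law $D$ and mean $\theta$,
and its $t$th play reveals $X_t$. Let $\F_t$ be generated by
$X_1,\ldots,X_t$ and a private independent random seed. Selecting the arm
after $t$ plays pays $\mu_t=\E[\theta\mid\F_t]$. We add a subscript $i$
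when the arm must be named.

\paragraph{Local policies.}
A local policy is a stopping time $\tau\le T$ together with an
$\F_\tau$-measurable $I\in\{0,1\}$, which records whether it selects its
arm. For one such policy on each arm, write
\[
 Y_i=I_i\,\mu_{i,\tau_i},\qquad R_i=\E Y_i,\qquad
 q_i=\E I_i,\qquad w_i=\E\tau_i .
\]
The triples $(\tau_i,I_i,Y_i)$ are independent. They are defined whether or
not a schedule runs policy $i$ to its end.

\paragraph{The relaxation.}
Call the collection \emph{feasible} if $\sum_iq_i\le1$ and
$\sum_iw_i\le T$, and say that it has \emph{depth} $k$ if every
$\tau_i\le k$. Let $\LP^{(k)}$ be the maximum of $\sum_iR_i$ over feasible
collections of depth $k$, and let $\LP=\LP^{(T)}$. Since $R_i\le q_i$, we
have $\LP\le1$. When finite posterior state spaces are supplied,
$\LP^{(k)}$ is the usual flow program on the states of depth at most $k$,
and is solvable in polynomial time \citep[Sections~3.1--3.2]{GM08}. This is
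also the computational setting of G26.

\section{Greedy execution of short policies}
\label{sec:short}

Fix a feasible collection of depth $k$, where $1\le k\le T$, and put
$\R=\sum_iR_i$. Number the arms by nonincreasing $R_i/w_i$, placing those
with $w_i=0$ first. The \emph{greedy execution} runs the policies in this
order, each to its stopping time, until all have stopped or $T$ plays have
been made. It ignores their selection decisions, and ends by selecting an
arm of largest posterior mean.

The first lemma accounts for selecting only one arm, and the second for
the hard budget.

\begin{lemma}[One selection]\label{lem:max}
Let $Y_1,\ldots,Y_n\in[0,1]$ be independent, with $\sum_i\Prb(Y_i>0)\le1$.
For each $i$, let $B_i$ be an event of probability $p_i$ that is
independent of $Y_i$. Then
$\E\max_iY_i\ind_{B_i^c}\ge\sum_i(\rh-p_i)\E Y_i$.
\end{lemma}
\begin{proof}
Fix $v\ge0$ and let $y_i=\Prb(Y_i>v)$, so that $\sum_iy_i\le1$. Some $Y_i$
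exceeds $v$ with probability at least $1-e^{-\sum_iy_i}\ge\rh\sum_iy_i$.
The union of the events $\{Y_i>v\}\cap B_i$ has probability at most
$\sum_ip_iy_i$. Subtract and integrate over $v$.
\end{proof}

\begin{lemma}[Greedy execution]\label{lem:greedy}
The greedy execution has value $\ALG\ge(\rh-\beta)\R$, where
$\beta=k/T+\frac12\sqrt{k/T}$.
\end{lemma}
\begin{proof}
Let $B_i=\{\sum_{j<i}\tau_j>T-k\}$ and $p_i=\Prb(B_i)$. This event is
independent of $(\tau_i,Y_i)$. Outside it, policy $i$ finishes, so the
final payoff is at least $Y_i$. By Lemma~\ref{lem:max}, it suffices to show
$\sum_ip_iR_i\le\beta\R$.

For the analysis, append an index $n+1$ with $R_{n+1}=0$ and constant
duration $\tau_{n+1}=w_{n+1}=T-\sum_{i\le n}w_i$. Then $W=\sum_i\tau_i$ has
mean $T$ and variance at most $\sum_{i\le n}\E\tau_i^2\le kT$. The indices
for which $B_i$ occurs form a suffix of the list, of total duration at most
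$(W-T+k)^+$. Hence
\[
 \sum_ip_iw_i=\E\sum_i\tau_i\ind_{B_i}
 \le k+\E(W-T)^+=k+\tfrac12\E|W-T|\le k+\tfrac12\sqrt{kT}=\beta T.
\]
For $i<j$ we have $R_iw_j\ge R_jw_i$ and $p_j\ge p_i$. As in Chebyshev's sum
inequality,
\[
 0\le\sum_{i<j}(R_iw_j-R_jw_i)(p_j-p_i)=\R\sum_ip_iw_i-T\sum_ip_iR_i .
\]
The two displays give $\sum_ip_iR_i\le\beta\R$.
\end{proof}

\section{Truncation by one exponential moment}
\label{sec:truncation}

It remains to show that a small depth retains most of $\LP$.

\subsection{Compare the posterior mean with the latent mean}

\begin{lemma}[Posterior moment]\label{lem:moment}
For any prior, $1\le k\le T$ and $0<\epsilon<1$, the variable
$Z=\frac{\epsilon k}2[(1-\epsilon)\theta-\mu_k]$ satisfies $\E e^Z\le1$.
\end{lemma}
\begin{proof}
Let $S=X_1+\cdots+X_k$ and $z>0$. By convexity, $z^x\le1+(z-1)x$ on
$[0,1]$, so $\E[z^S\mid D]\le e^{(z-1)k\theta}$. The choices
$z=1/(1+\epsilon)$ and $z=1+\epsilon$ give
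\[
 \E\bigl[(1+\epsilon)^{-S}e^{\epsilon k\theta/(1+\epsilon)}\bigr]\le1,
 \qquad
 \E\bigl[(1+\epsilon)^{S}e^{-\epsilon k\mu_k}\bigr]\le1,
\]
where in the second bound Jensen's inequality, conditional on $\F_k$, has
replaced $\theta$ by $\mu_k$. In the geometric mean of the two integrands
$S$ cancels, leaving
$\exp(\frac{\epsilon k}2[\theta/(1+\epsilon)-\mu_k])\ge e^Z$. Their
arithmetic mean has expectation at most one.
\end{proof}

\subsection{Sum the losses over the arms}

\begin{lemma}[Truncation]\label{lem:trunc}
For $1\le k\le T$ and $0<\epsilon<1$,
\[
 \LP^{(k)}\ge(1-\epsilon)\LP-\frac{2\log(en)}{\epsilon k}.
\]
\end{lemma}
\begin{proof}
Take an optimal collection for $\LP$ and truncate it as in G26: on the
event $\{\tau_i>k\}$, stop after $k$ plays and select with probability
$\E[I_i\mid\F_{i,k}]$. This keeps $q_i$ and does not increase $w_i$, so the
new collection is feasible and has depth $k$.

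Put $J_i=I_i\ind_{\{\tau_i>k\}}$, and let $Z_i$ be the variable of
Lemma~\ref{lem:moment} for arm $i$. By the tower property, the event
$\{\tau_i>k\}$ contributes $\E[J_i\theta_i]$ to the old reward and
$\E[J_i\mu_{i,k}]$ to the new one. Its complement contributes the same
nonnegative amount to both. Therefore
\begin{equation}\label{eq:loss}
 (1-\epsilon)\LP-\LP^{(k)}
 \le\sum_i\E\bigl[J_i\bigl((1-\epsilon)\theta_i-\mu_{i,k}\bigr)\bigr].
\end{equation}
The right side equals $\frac2{\epsilon k}\sum_i\E[J_iZ_i]$. For every
$N\ge1$, the inequality $y\le e^y$ at $y=Z_i-\log N$ and the constraint
$\sum_i\E J_i\le1$ give
\begin{equation}\label{eq:sum}
 \sum_i\E[J_iZ_i]\le\log N+\frac1N\sum_i\E\bigl[J_ie^{Z_i}\bigr].
\end{equation}
For $N=n$ this is at most $\log n+1$, by Lemma~\ref{lem:moment}.
\end{proof}

\subsection{The approximation guarantee}

The \emph{depth-$k$ algorithm} solves $\LP^{(k)}$ once and runs the greedy
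execution on the solution.

\begin{theorem}\label{thm:main}
Let $\LP>0$ and $0<\epsilon<1/4$, and take $k,\delta,\gamma$ from
\eqref{eq:parameters}. If $\gamma<1$, then
$\LP^{(k)}\ge(1-\frac43\epsilon)\LP$, and the depth-$k$ algorithm satisfies
\[
 \ALG\ge\rh\bigl(1-\tfrac43\epsilon-\gamma\bigr)\LP .
\]
\end{theorem}
\begin{proof}
We have $k<T$ because $\gamma<1$, and $k\ge6\log(en)/(\epsilon^2\LP)$
because $\epsilon\LP\le1$. Lemma~\ref{lem:trunc} gives the first claim.
Since $\log(1/\delta)>1$, we have
$\gamma\ge\frac53k/T+\sqrt{k/T}\ge\frac53\beta$, and so
$\beta\le\rh\gamma$. Lemma~\ref{lem:greedy} now gives
$\ALG\ge\rh(1-\gamma)(1-\frac43\epsilon)\LP$.
\end{proof}

The proof is unchanged if $\LP$ is replaced in \eqref{eq:parameters} by a
positive lower bound, such as the largest prior mean.

\begin{corollary}\label{cor:rate}
Let $n\ge2$ and $u=\log(n/\LP)/(T\cdot\LP)\to0$. At depth
$k=\lceil T\sqrt u\,\rceil$, the algorithm obtains
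$\ALG\ge(\rh-O(u^{1/4}))\LP$. No policy can guarantee a larger limiting
fraction of $\LP$ in this regime.
\end{corollary}
\begin{proof}
Since $\log(en)\le3\log(n/\LP)=3uT\cdot\LP$, Lemma~\ref{lem:trunc} with
$\epsilon=u^{1/4}$ gives $\LP^{(k)}\ge(1-7u^{1/4})\LP$. Since
$1/T\le u/\log2$, we have $k/T=O(\sqrt u)$, so $\beta=O(u^{1/4})$ in
Lemma~\ref{lem:greedy}.

For the second claim we use the same example as G26, which comes from
\citet{GM08}. Let $T=n^2$, and let $\theta_i$ be one with probability $1/n$
and zero otherwise. Playing each arm once and selecting on a success is
feasible for the relaxation, so $\LP=1$ and $u\to0$. However,
$\OPT\le\E\max_i\theta_i=1-(1-1/n)^n\to\rh$.
\end{proof}

\section{Two complements}
\label{sec:complements}

Neither result in this section is needed for Theorem~\ref{thm:main}.

\subsection{The thinned execution}

G26 executes the solution of $\LP^{(k)}$ as follows. It drops the policies
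with $q_i=0$, sorts the others by nonincreasing $d_i=R_i/q_i$, and skips
each independently with probability $\gamma$. It starts a policy only if at
most $T-k$ plays have been used, and accepts the first local selection.
The lemmas above also cover this algorithm, once we add a Chernoff bound
for the thinning, as G26 does.

\begin{proposition}\label{prop:thinned}
Under the hypotheses of Theorem~\ref{thm:main}, this execution has value at
least $\rh(1-\frac73\epsilon-\gamma)\LP$.
\end{proposition}
\begin{proof}
Let $(\bar\tau_i,\bar I_i)$ be $(0,0)$ if policy $i$ is skipped and
$(\tau_i,I_i)$ otherwise. Put $B_i=\{\sum_{j<i}\bar\tau_j>T-k\}$. Position
$i$ is reached on the event
$A_i=B_i^c\cap\{\bar I_j=0\text{ for all }j<i\}$, which depends only on
earlier positions. The value is thus at least
\[
 \sum_i\Prb(A_i)(1-\gamma)R_i
 =\E\sum_id_i\bar I_i\ind_{A_i}
 =\E\max_id_i\bar I_i\ind_{B_i^c}
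 \ge(1-\gamma)\sum_i\bigl(\rh-\Prb(B_i)\bigr)R_i .
\]
The second equality holds because $d_i$ is nonincreasing and
$B_i\subseteq B_{i+1}$. The inequality is Lemma~\ref{lem:max}.

Let $\bar W=\sum_j\bar\tau_j$, $b=T-k$ and $a=\gamma T-k$. Then
$\E\bar W\le b-a$ and $\sqrt{2kT\log(1/\delta)}\le a<b$. For $z=b/(b-a)$,
the bound $z^x\le1+(z-1)x$ gives $\E z^{\bar W/k}\le e^{a/k}$. By Markov's
inequality and $\log(1-y)\le-y-y^2/2$,
\[
 \Prb(B_i)\le\Prb(\bar W>b)\le(1-a/b)^{b/k}e^{a/k}
 \le e^{-a^2/(2bk)}\le\delta=\epsilon\rh .
\]
The value is therefore at least $\rh(1-\epsilon)(1-\gamma)\LP^{(k)}$, and
$\LP^{(k)}\ge(1-\frac43\epsilon)\LP$.
\end{proof}

\subsection{A guarantee independent of the number of arms}

The budget allows only $T/m$ arms, in expectation, to pass depth $m$. If we
truncate at depth $2m$, this count can take the place of $n$ in
\eqref{eq:sum}.

\begin{proposition}\label{prop:free}
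Let $x=T\cdot\LP\ge e^2$, and suppose that
$\epsilon=((\log x)/x)^{1/4}\le1/4$. At depth
$k=2\lceil\epsilon^2T\rceil$, the algorithm obtains
$\ALG\ge(\rh-4\epsilon)\LP$ for every $n$.
\end{proposition}
\begin{proof}
Since $1/T\le1/x\le\epsilon^2$, we have $k/T\le4\epsilon^2$ and
$\beta\le2\epsilon$. Put $m=k/2$ and $N=T/m$. Repeat the proof of
Lemma~\ref{lem:trunc} with
$Z_i=\frac{\epsilon m}2[(1-\epsilon)\theta_i-\mu_{i,2m}]$. Given
$\F_{i,m}$, arm $i$ is again a Bayesian arm, whose prior is its current
posterior. Lemma~\ref{lem:moment}, applied to its next $m$ observations,
gives $\E[e^{Z_i}\mid\F_{i,m}]\le1$. Also $J_i\le\ind_{\{\tau_i>m\}}$, and
this indicator is $\F_{i,m}$-measurable. Hence
\[
 \sum_i\E\bigl[J_ie^{Z_i}\bigr]\le\sum_i\Prb(\tau_i>m)\le\sum_iw_i/m\le N .
\]
As $N\le\epsilon^{-2}\le\sqrt x$, we have $\log(eN)\le\log x$. Thus
\eqref{eq:loss} and \eqref{eq:sum} give
\[
 (1-\epsilon)\LP-\LP^{(k)}\le\frac{2\log(eN)}{\epsilon m}
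 \le\frac{2\log x}{\epsilon^3T}=2\epsilon\LP .
\]
By Lemma~\ref{lem:greedy},
$\ALG\ge(\rh-2\epsilon)(1-3\epsilon)\LP\ge(\rh-4\epsilon)\LP$.
\end{proof}

G26 asks whether the integrality gap can exceed $1/\rh$ outside the regime
$u\to0$. Proposition~\ref{prop:free} does not settle this, but it shows
that $T\cdot\LP$ is bounded on any family of instances whose gap exceeds
$1/\rh$ by a fixed amount.

\end{document}
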